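# The Price of Certification in Joint-Sparse Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In joint-sparse transfer learning, a row-sparse $p\times K$ coefficient matrix is estimated from $n_T$ target observations and several source samples. Lim and Kolar (2026) guard against distant sources by projecting onto a target confidence set. Its radius uses the unknown sparsity, and they leave a data-driven radius open. We determine how small a confidence set can be at sparsity $s$ and source radius $h$ when it must remain valid up to $(\bar s,\bar h)$. Up to constants, the optimal squared diameter is the estimation rate at $(s,h)$ plus the same expression at $(\bar s,\bar h)$ with $K+\log p$ replaced by $\sqrt{K\log p}+\log p$. We assume well-conditioned sub-Gaussian designs, Gaussian errors of unknown bounded variance, at most $p$ equally large sources no smaller than the target, $\bar s\le p^{1/2-\delta}$, and $n_T\gtrsim\bar s(1+K^{-1}\log p)\log p$. Under these conditions, as $\bar s\to\infty$, the projection guarantee can adapt to all sparsity levels up to $\bar s$ if and only if $K\gtrsim\bar s^2\log p$. Even for deterministic candidates, every projection onto a set built from the target sample pays a worst-case squared error of order $\bar s/(n_T\sqrt K)$ per response. This additional cost is sharp for isotropic target designs.

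## 1 Introduction

Multi-omics experiments record many related outcomes on each unit, such as a panel of surface proteins alongside thousands of gene-expression levels. When the population of interest is rare, it is natural to borrow from larger ones. Lim and Kolar (2026) model this with a target matrix $\mathbf B^0\in\mathbb R^{p\times K}$ that has at most $s$ nonzero rows, and $L$ source matrices within distance $h$ of it in the sum of row norms. With $n_T$ target observations, $N$ observations in all and noise level $\sigma$, put

$$
\mathcal R(s,h;\omega)=\frac{\sigma^2s\omega}{N}+\left\{\frac{h^2}{K}\wedge\frac{\sigma h}{\sqrt K}\sqrt{\frac{\omega}{n_T}}\wedge\frac{\sigma^2s\omega}{n_T}\right\}. \tag{1}
$$

For $s\le\sqrt p$, their benchmark for the squared error per response is (1) at $\omega=\psi_K:=1+K^{-1}\log p$.

Their bounds reach the last branch of (1) only after the estimator is projected onto a convex set that is built from the target sample and contains $\mathbf B^0$. Calibrating this set requires $s$, and they leave open whether the data can supply the radius. Behind this lies a broader question: how much of the accuracy promised by (1) can be verified from the data?

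Two features separate this question from its scalar version. First, a row of $K$ coefficients can be detected long before it can be estimated. Second, scalar lower bounds hide a signal by lowering the noise variance to compensate for it. With many responses, the signal adds a low-rank term to the response covariance, and no change of a scalar variance cancels that term.

### 1.1 Contributions

The answer involves a second complexity factor,

$$
\phi_K:=\sqrt{\frac{\log p}{K}}+\frac{\log p}{K}.
$$

Write $\mathcal R_\psi$ and $\mathcal R_\phi$ for (1) at $\omega=\psi_K$ and $\omega=\phi_K$. Consider confidence sets that are valid up to $(\bar s,\bar h)$. Theorems 1 and 2 show that their optimal squared diameter per response at $(s,h)$ has order

$$
\mathcal R_\psi(s,h)+\mathcal R_\phi(\bar s,\bar h). \tag{2}
$$

One procedure attains (2) for all $1\le s\le\bar s$ and $h\le\bar h$, under the conditions of Section 4.1. It allows unknown, domain-specific covariances. The matching lower bound also requires $\bar s\le p^{1/2-\delta}$ and $n_T\gtrsim\bar s\psi_K\log p$.

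The factor $\psi_K$ stops improving at $K\asymp\log p$, whereas $\phi_K$ tends to zero. Beyond that point, further responses leave the estimation rate unchanged but make more of it verifiable. In the range just described, Corollary 1 answers the calibration question for unknown sparsity: as $\bar s\to\infty$, a data-driven set exists exactly when $K\gtrsim\bar s^2\log p$.

That guarantee covers candidates chosen after seeing the target sample, so one might hope that the obstruction disappears for candidates computed from the sources alone. Theorem 3 shows that it persists, with $K^{-1/2}$ in place of $\phi_K$, and that this factor is sharp for isotropic target designs. The cost is specific to projection, since held-out comparison avoids it.

### 1.2 Related work

Estimation under sparse transfer is studied by Li, Cai and Li (2022), He et al. (2024) and Lim and Kolar (2026). Our candidate estimators modify the fuse-and-correct scheme of the last two papers and use standard group lasso arguments (Lounici et al., 2011). Chakraborty and Maity (2026) examine the cost of adaptation in multi-source estimation. Honest inference with heterogeneous sources is the subject of Meng and Li (2026), and the preprint arXiv:2612.13856 treats confidence balls for an unrestricted target with biased auxiliary data. We know of no earlier determination of (2).

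The principle that an honest diameter combines an estimation rate and a testing rate comes from Li (1989), Baraud (2004) and Robins and van der Vaart (2006). We also use the sample-splitting scheme of the last paper. For scalar sparse regression in one domain, see Nickl and van de Geer (2013), Cai and Guo (2018) and Carpentier and Verzelen (2021). The threshold $\sqrt{K\log p}+\log p$ is known in Gaussian sequence models (Ingster and Lepski, 2003; Kolar, Lafferty and Wasserman, 2011; Kotekal and Gao, 2024). Variance compensation appears in Ingster, Tsybakov and Verzelen (2010) and Verzelen (2012).

Three further steps are needed here. We hide a signal of growing rank in white noise. We remove source contrasts that are too weak to estimate, under heterogeneous designs. Finally, we use a transport argument to turn a testing bound into a bound on projections of fixed candidates.

### 1.3 Organization and notation

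Section 2 gives the model, Section 3 the procedure, Section 4 the results and Section 5 a discussion. Proofs are in the Appendices.

**Notation.** For a coefficient matrix $A$, let $A_j$ be its $j$th row and $\mathcal S(A)$ its row support. The matrix $A_J$ keeps the rows in $J$ and sets the others to zero. We write $\|A\|_{2,1}=\sum_j\|A_j\|_2$, $\|A\|_{2,\infty}=\max_j\|A_j\|_2$ and $\|A\|_{(q)}=\max_{|J|\le q}\|A_J\|_F$. For a design $X$, $x_j$ is its $j$th column and $X_J$ a submatrix of columns. The matrix $\Pi_T$ projects onto the orthogonal complement of the span of $X_T$. Constants $c,C$ may change between lines. Boldface is dropped from here on.

## 2 Model and problem setup

We observe independent domains

$$
Y^\ell=X^\ell B^\ell+E^\ell,\qquad \ell=0,\dots,L.
$$

The target has $n_T$ rows and each source has $n_S$ rows, so $N=n_T+Ln_S$. With $\Delta^\ell=B^\ell-B^0$ and $h\in[0,\infty]$, let

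$$
\Theta(s,h)=\Big\{(B^0,\dots,B^L):|\mathcal S(B^0)|\le s,\ \max_\ell\|\Delta^\ell\|_{2,1}\le h\Big\}.
$$

A confidence set is a random closed set $\mathcal C\subset\mathbb R^{p\times K}$ computed from the data. Its normalized squared diameter is

$$
|\mathcal C|^2=K^{-1}\sup_{A,A'\in\mathcal C}\|A-A'\|_F^2 .
$$

It is *honest* over $\Theta(\bar s,\bar h)$ if it contains $B^0$ with probability at least $3/4$ throughout that class, for all admissible designs and variances. It is *target-built* if it is nonempty and depends only on $(X^0,Y^0)$. We write $\operatorname{proj}_{\mathcal C}W$ for a point of $\mathcal C$ nearest to $W$ in Frobenius norm.

## 3 Certified transfer learning

Split every domain in half, taking the sample sizes to be even. The first halves produce candidates, and the second halves bound their errors. Let $m_\ell$ be the size of one half of domain $\ell$, and put $m_{\mathcal G}=\sum_{\ell\in\mathcal G}m_\ell$.

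### 3.1 Candidates

For data with $m$ rows, let $\mathrm{GL}(X,Y;\lambda)$ minimize $\|Y-XB\|_F^2/(2m)+\lambda\|B\|_{2,1}$. Set

$$
\lambda_T=C_1\sigma\sqrt{K\psi_K/n_T},\qquad \lambda_N=C_1\sigma\sqrt{K\psi_K/N}.
$$

The *target fit* is $\mathrm{GL}(X^0,Y^0;\lambda_T)$. The *pooled fit* is the group lasso on the stacked sources with penalty $\lambda_N$. For each pair of integers $1\le u\le u'\le\bar s$, we also solve

$$
\min_{W,\ \|A^\ell\|_{2,1}\le u\lambda_T}\ \frac1{2m_{[L]}}\sum_{\ell=1}^L\|Y^\ell-X^\ell(W+A^\ell)\|_F^2+\Big(\lambda_N\vee\lambda_T\sqrt{u/u'}\Big)\|W\|_{2,1}, \tag{3}
$$

and form the *corrected fit* $\widehat W+\mathrm{GL}(X^0,Y^0-X^0\widehat W;\lambda_T)$. Each fit becomes a candidate after truncation to its $\bar s$ largest rows.

### 3.2 The certificate

Put $\nu=\sigma\sqrt{K\phi_K/n_T}$. Let $k=\lceil\bar h/\nu\rceil$ if $\nu\le\bar h<\bar s\nu$, and $k=0$ otherwise.

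For a candidate $\widetilde B$, form the second-half residuals $R^\ell=Y^\ell-X^\ell\widetilde B$. In each source, select a set $T_\ell$ of $k$ predictors by forward regression of $R^\ell$ on $X^\ell$. Each step adds the predictor that most reduces the residual sum of squares. Put $T_0=\emptyset$ and $\Pi_\ell=\Pi_{T_\ell}$.

For $\mathcal G=\{\ell\}$ or $\mathcal G=[L]$, define

$$
\widehat\sigma_\ell^2=\frac{\|\Pi_\ell R^\ell\|_F^2}{K(m_\ell-|T_\ell|)},\qquad
v_j^{\mathcal G}=\frac1{m_{\mathcal G}^2}\bigg\{\Big\|\sum_{\ell\in\mathcal G}(x_j^\ell)^\top\Pi_\ell R^\ell\Big\|_2^2-K\sum_{\ell\in\mathcal G}\widehat\sigma_\ell^2\|\Pi_\ell x_j^\ell\|_2^2\bigg\},
$$

and let $Q_q^{\mathcal G}=\max_{|J|\le q}\sum_{j\in J}v_j^{\mathcal G}$. The certificate is

$$
Q(\widetilde B)=\begin{cases}
Q_{2\bar s}^{[L]}, & \bar h<\nu,\\[2pt]
Q_{2\bar s}^{[L]}+Q_k^{\{0\}}+L^{-1}\sum_{\ell=1}^LQ_k^{\{\ell\}}, & \nu\le\bar h<\bar s\nu,\\[2pt]
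Q_{2\bar s}^{\{0\}}, & \bar h\ge\bar s\nu .
\end{cases} \tag{4}
$$

Let $\widehat B$ be the candidate with the smallest certificate. We report the Frobenius ball $\widehat{\mathcal C}$ with center $\widehat B$ and squared radius

$$
\widehat r^{\,2}=C_2\{Q(\widehat B)+K\mathcal R_\phi(\bar s,\bar h)\}.
$$

The *target-only version* takes $\bar h=\infty$ and uses the target fit as its only candidate.

### 3.3 Computation and tuning

The procedure uses $O(\bar s^2)$ convex programs, forward regression and sorting. It needs $\bar s$, $\bar h$, the noise bound $\sigma$ and bounds on the design constants below. It does not use $s$, $h$, the covariance matrices or the individual noise variances.

## 4 Diameter bounds and a minimax lower bound

### 4.1 Technical conditions

**Assumption 1 (Designs).** The rows of $X^\ell$ are i.i.d. copies of a centered vector $x$ with covariance $\Sigma^\ell$. They satisfy $\|u^\top x\|_{\psi_2}\le\kappa_X(u^\top\Sigma^\ell u)^{1/2}$ for all $u$, and the eigenvalues of $\Sigma^\ell$ lie in $[C_X^{-1},C_X]$. Here $\kappa_X\ge2$ and $C_X\ge1$.

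**Assumption 2 (Errors).** The entries of $E^\ell$ are i.i.d. $\mathcal N(0,\sigma_\ell^2)$ and independent of the designs, with unknown $\sigma_\ell\le\sigma$.

**Assumption 3 (Dimensions).** We have $p\ge3$, $1\le L\le p$, $1\le\bar s\le p$ and $n_S\ge n_T\ge C_0\bar s\log p$.

The *Gaussian submodel* has $\mathcal N(0,I_p)$ design rows and $\sigma_\ell\in[\sigma/2,\sigma]$.

### 4.2 Upper bound

**Theorem 1 (Certified transfer).** *There are constants $C_0,C_1,C_2,C$, depending only on $\kappa_X$ and $C_X$, such that the following holds under Assumptions 1–3. For all $1\le s\le\bar s$, all $0\le h\le\bar h\le\infty$ and every parameter in $\Theta(s,h)$, with probability at least $1-C/p$,*

$$
B^0\in\widehat{\mathcal C}\qquad\text{and}\qquad|\widehat{\mathcal C}|^2\le C\{\mathcal R_\psi(s,h)+\mathcal R_\phi(\bar s,\bar h)\}.
$$

*The target-only version satisfies the same statement with $h=\bar h=\infty$.*

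**Remark 1 (Point estimation).** Since $\phi_K\le\frac32\psi_K$, taking $(\bar s,\bar h)=(s,h)$ gives an estimator with error of order $\mathcal R_\psi(s,h)$ at every radius. The matching result of Lim and Kolar requires $L\lesssim s$ at small radii. Here any $L\le p$ is allowed.

### 4.3 A minimax lower bound

**Theorem 2 (Certification lower bound).** *Fix $\delta\in(0,1/2)$. There are $c,p_0>0$, depending only on $\delta$, with the following property. Suppose that*

$$
p\ge p_0,\qquad 1\le\bar s\le p^{1/2-\delta},\qquad n_T\ge16\,\bar s\,\psi_K\log p. \tag{5}
$$

*Let $\mathcal C$ be honest over $\Theta(\bar s,\bar h)$ in the Gaussian submodel. Then for all $1\le s\le\bar s$ and $0\le h\le\bar h$, some parameter in $\Theta(s,h)$ satisfies*

$$
\mathbb P\Big[|\mathcal C|^2\ge c\{\mathcal R_\psi(s,h)+\mathcal R_\phi(\bar s,\bar h)\}\Big]\ge\frac13 .
$$

*If also $n_T\ge\bar s^2\psi_K\log p$, this remains true when every $\sigma_\ell$ is known to equal $\sigma$.*

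The first term follows from the estimation bound of Lim and Kolar. The second is incurred even when all coefficient matrices are zero.

### 4.4 Matching regimes and the limits of projection

When the conditions of both theorems hold, an honest set attains the estimation rate exactly when $\mathcal R_\phi(\bar s,\bar h)\lesssim\mathcal R_\psi(s,h)$. Table 1 expresses this through

$$
\Gamma_K:=\psi_K/\phi_K\asymp1\vee\sqrt{K/\log p}.
$$

**Table 1.** When the estimation rate can be certified. The last row assumes that both rates have the order of their branch that is linear in the radius.

| Honest over | Truth in | Necessary and sufficient condition |
|---|---|---|
| $\Theta(\bar s,\infty)$ | $\Theta(s,\infty)$ | $\bar s/s\lesssim\Gamma_K$ |
| $\Theta(\bar s,0)$ | $\Theta(s,0)$ | $\bar s/s\lesssim\Gamma_K$ |
| $\Theta(s,\infty)$ | $\Theta(s,0)$ | $N/n_T\lesssim\Gamma_K$ |
| $\Theta(s,\bar h)$ | $\Theta(s,h)$ | $\bar h/h\lesssim\sqrt{\Gamma_K}$ |

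The third row concerns sources that are perfect but not known to be so. If $K\lesssim\log p$, no improvement on the target-only order can be certified. If $N/n_T\to\infty$, certifying the full gain takes $K\gtrsim(N/n_T)^2\log p$ responses.

**Data-driven calibration.** For known $s$, Theorem 4 of Lim and Kolar and its proof give a target-built convex set for which, with high probability,

$$
\frac1K\|\operatorname{proj}_{\mathcal C}W-B^0\|_F^2\le\frac1K\|W-B^0\|_F^2\wedge\frac{C\sigma^2s\psi_K}{n_T}\qquad\text{for all }W. \tag{6}
$$

Say that a target-built set *adapts on* $[s_0,\bar s]$ if, for one fixed $C$, (6) has probability at least $3/4$ for every integer $s\in[s_0,\bar s]$ and every $B^0$ with at most $s$ nonzero rows.

**Corollary 1.** *Consider a sequence of problems with $p\to\infty$ and $1\le s_0\le\bar s$ that satisfies Assumptions 1–3 and (5). A set adapting on $[s_0,\bar s]$ exists if and only if $\bar s/s_0=O(\Gamma_K)$. For $s_0=1$ and $\bar s\to\infty$, this condition is $K\gtrsim\bar s^2\log p$.*

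**Deterministic candidates.** A deterministic candidate $W$ represents unlimited source data whose common coefficient is $W$. A safeguard should leave it alone if $B^0=W$ and move it close to zero if $B^0=0$. The next theorem limits how well a projection can do both.

**Theorem 3 (Projection of fixed candidates).**

*(a) Assume (5) and the Gaussian submodel. For every target-built $\mathcal C$, convex or not, there is a deterministic $W$ with at most $\bar s$ nonzero rows such that*

$$
\mathbb P\left\{\frac1K\|\operatorname{proj}_{\mathcal C}W-B^0\|_F^2\ge\frac{c\,\sigma^2\bar s}{n_T\sqrt K}\right\}\ge\frac13
$$

*holds either for $B^0=W$ or for $B^0=0$, at some admissible $\sigma_0$. Here $c>0$ depends only on $\delta$.*

*(b) Suppose Assumptions 1–3 hold and $\Sigma^0=I_p$. Given $1\le s\le\bar s$ and $\alpha\in(0,1)$, there is a target-built convex set $\mathcal C$ with the following two properties, each of probability at least $1-\alpha-C/p$. If $|\mathcal S(B^0)|\le\bar s$, then $B^0\in\mathcal C$. If $|\mathcal S(B^0)|\le s$, then for each deterministic $W$,*

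$$
\frac1K\|\operatorname{proj}_{\mathcal C}W-B^0\|_F^2\le C_\alpha\sigma^2\left(\frac{s\psi_K}{n_T}+\frac{\bar s}{n_T\sqrt K}\right).
$$

By part (a), when $\bar s\gg\sqrt K\psi_K$, no rule for choosing the set from the target sample can adapt on $[1,\bar s]$, even for fixed candidates.

**Remark 2 (Held-out comparison).** Estimation does not have to pay this cost. Let $W$ be independent of the second target half. Keep $W$ unless its residual sum of squares on that half exceeds that of the target fit by more than $8\sigma^2\log p$, and otherwise use the target fit. Under Assumptions 1–3, this standard rule attains the right side of (6) up to a constant factor, with probability at least $1-C/p$, for every $1\le s\le\bar s$ and every $K$.

## 5 Discussion

Estimation and certification in joint-sparse transfer follow the same formula with different complexity factors. In the range studied here, the dependence of the target-certified projection on $s$ is therefore intrinsic unless the number of responses is large.

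Several cases remain open. The lower bounds assume $\bar s\le p^{1/2-\delta}$, and we do not claim that (2) is optimal beyond that range. Theorem 3(b) needs an isotropic design and a specified $s$. Our procedure still uses bounds on the design constants, and we have not studied its calibration in finite samples.

# Appendices

## A Proof of Theorem 1

Throughout, $C_0$ is large enough to absorb terms carrying a factor $\bar s\log p/n_T$.

### A.1 High-probability ingredients

Let $X$, with $m$ rows, be one half of a single design or of the stacked source design. Put $M=(X^\top X-\mathbb EX^\top X)/m$, $\epsilon=1/(54C_X)$ and $k_0=\lfloor cm/\log p\rfloor$.

By Bernstein's inequality and a net argument, with probability at least $1-2e^{-cm}$, we have $|u^\top Mu|\le\epsilon$ for all $2k_0$-sparse unit vectors. Supplementary Lemma 12 of Loh and Wainwright (2012) extends this to $|u^\top Mu|\le27\epsilon(\|u\|_2^2+\|u\|_1^2/k_0)$ for all $u$. Summing over the columns of $V$ and using Minkowski's inequality gives

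$$
c\|V\|_F^2-\frac{C\log p}m\|V\|_{2,1}^2\le\frac{\|XV\|_F^2}m\le C\|V\|_F^2+\frac{C\log p}m\|V\|_{2,1}^2\quad\text{for all }V. \tag{7}
$$

Since $L\le p$, this holds for all these designs with probability at least $1-C/p$. We condition on designs satisfying (7).

If $V-U$ has at most $3\bar s$ nonzero rows, then $\|V\|_{2,1}\le\sqrt{3\bar s}\|V\|_F+\|U\|_{2,1}$. Hence

$$
c\|V\|_F^2-\|U\|_{2,1}^2/\bar s\le\|XV\|_F^2/m\le C\|V\|_F^2+\|U\|_{2,1}^2/\bar s. \tag{8}
$$

Next, let $E$ have $K$ columns and independent centered Gaussian entries of variance at most $\sigma^2$. Fix a matrix $\mu$ and a matrix $A$ of rank at most $r$. The Gaussian tail bound and Lemma 1 of Laurent and Massart (2000) give, with probability at least $1-4e^{-t}$,

$$
\begin{aligned}
2|\langle A\mu,AE\rangle|&\le\tfrac12\|A\mu\|_F^2+C\sigma^2\|A\|_{\rm op}^2\,t,\\
\big|\|AE\|_F^2-\mathbb E\|AE\|_F^2\big|&\le C\sigma^2\|A\|_{\rm op}^2(\sqrt{Krt}+t).
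\end{aligned} \tag{9}
$$

Apply the second line to $A=x_j^\top/m$ on the first halves. With probability at least $1-C/p$, the score $\|X^\top E\|_{2,\infty}/m$ is at most $\lambda_T/2$ in every domain and at most $\lambda_N/2$ for the stacked sources.

### A.2 Deterministic inequalities for the candidates

**Lemma A.1.** *Let $Y=\mu+E$, and assume (7) and $\|X^\top E\|_{2,\infty}/m\le\lambda/2$. Suppose that $B-U$ has at most $s\le\bar s$ nonzero rows and that*

$$
s\lambda^2+\lambda\|U\|_{2,1}+\|\mu-XB\|_F^2/m\le\rho\lesssim m\lambda^2/\log p .
$$

*Then $\|\mathrm{GL}(X,Y;\lambda)-B\|_F^2\lesssim\rho$.*

*Proof.* Let $V$ be the error. Splitting the rows according to $\mathcal S(B-U)$ gives

$$
\|B\|_{2,1}-\|B+V\|_{2,1}\le2\|U\|_{2,1}+2\sqrt s\|V\|_F-\|V\|_{2,1}.
$$

Optimality, the score bound and Young's inequality then yield

$$
\frac{\|XV\|_F^2}{4m}+\frac\lambda2\|V\|_{2,1}\le2\rho+2\lambda\sqrt s\|V\|_F .
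$$

Substitution in (7) gives

$$
c\|V\|_F^2\le8\rho+8\sqrt\rho\,\|V\|_F+\frac{C\log p}m\Big(\frac{\rho^2}{\lambda^2}+s\|V\|_F^2\Big).
$$

The last term is absorbed, and the claim follows. ∎

**Lemma A.2.** *On the events of Section A.1, for every parameter in $\Theta(s,h)$ with $1\le s\le\bar s$, some candidate satisfies $\|\widetilde B-B^0\|_F^2\lesssim K\mathcal R_\psi(s,h)$.*

*Proof.* The required order is $s\lambda_N^2+(h^2\wedge h\lambda_T\wedge s\lambda_T^2)$. Truncation at most doubles the Frobenius error, so it suffices to treat the fits.

If $h\ge s\lambda_T$, apply Lemma A.1 to the target fit with $B=B^0$, $U=0$ and $\rho=s\lambda_T^2$.

If $h\le\lambda_T$, apply it to the pooled fit with $B=B^0$ and $U=0$. By (8), we may take $\rho=s\lambda_N^2+Ch^2\lesssim s\lambda_T^2$. This is admissible because $m_{[L]}\lambda_N^2\asymp n_T\lambda_T^2$.

Otherwise take $u'=s$ and $u=\lceil h/\lambda_T\rceil$ in (3). Let $\lambda\le\lambda_T$ be the penalty there, and put $h'=u\lambda_T\le2h$ and $\rho=s\lambda^2=s\lambda_N^2\vee h'\lambda_T$. Define

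$$
D=\widehat W-B^0,\qquad U^\ell=\widehat A^\ell-\Delta^\ell,\qquad V^\ell=D+U^\ell,\qquad w=\min_\ell\|V^\ell\|_F .
$$

Then $\|U^\ell\|_{2,1}\le2h'$, and $\|D_S\|_{2,1}\le\sqrt s\,w+2h'$ for $S=\mathcal S(B^0)$. Optimality gives

$$
\frac1{m_{[L]}}\sum_\ell\|X^\ell V^\ell\|_F^2+\lambda\|D\|_{2,1}\le2h'\lambda_T+4\lambda\|D_S\|_{2,1}\le10\rho+4\sqrt\rho\,w .
$$

Since $h'^2\le s\rho$, every $\ell$ satisfies $\|V^\ell\|_{2,1}\le\sqrt s(12\sqrt\rho+4w)$. Averaging (7) over the sources now gives $w^2\lesssim\rho$.

For the minimizing $\ell$, we have $B^0-\widehat W=U^\ell-V^\ell$, and (7) gives $\|X^0V^\ell\|_F^2/m_0\lesssim\rho$. Apply Lemma A.1 to the correction step with $B=U=U^\ell$ and sparsity zero. This is admissible because $\rho\le s\lambda_T^2$. The corrected fit therefore has squared error $O(\rho)$. ∎

### A.3 Control of the certificate

Condition on the first halves and fix a candidate. Now let $D=B^0-\widetilde B$, which has at most $2\bar s$ nonzero rows. Put $D^\ell=D+\Delta^\ell$, with $\Delta^0=0$, and

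$$
e_\ell=\frac{\|\Pi_\ell X^\ell D^\ell\|_F^2}{m_\ell},\qquad G^\ell=\frac{(X^\ell)^\top\Pi_\ell X^\ell D^\ell}{m_\ell},\qquad\bar\rho=K\mathcal R_\phi(\bar s,\bar h).
$$

Let $e_{\mathcal G}$ and $G^{\mathcal G}$ be their averages over $\mathcal G$, and write $\bar e=e_{[L]}$. By (8),

$$
e_0\asymp\|D\|_F^2,\qquad\|G^{\mathcal G}\|_{(2\bar s)}^2\lesssim e_{\mathcal G}. \tag{10}
$$

Separating the $q$ largest rows of any matrix $G$ gives

$$
|\langle U,G\rangle|\le\big(\|U\|_F+\|U\|_{2,1}/\sqrt q\big)\|G\|_{(q)}. \tag{11}
$$

**Lemma A.3.** *With conditional probability at least $1-Cp^{-3}$, for all $\mathcal G$ and $1\le q\le2\bar s$,*

$$
\big|Q_q^{\mathcal G}-\|G^{\mathcal G}\|_{(q)}^2\big|\le\tfrac12\|G^{\mathcal G}\|_{(q)}^2+\frac{Cq}{m_{\mathcal G}}\big(\sigma^2K\phi_K+e_{\mathcal G}\big)+Ck\nu^2 .
$$

*Proof.* Fix $|J|\le q$ and fix values of the sets $T_\ell$. Let $A$ consist of the blocks $(\Pi_\ell X_J^\ell)^\top/m_{\mathcal G}$, $\ell\in\mathcal G$, placed side by side. Its rank is at most $q$, and $\|A\|_{\rm op}^2\le C/m_{\mathcal G}$.

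Apply (9) with $t=C(q+k|\mathcal G|)\log p$. This allows a union bound over $q$, $\mathcal G$, $J$ and all values of the $T_\ell$. If the true variances were used in $v_j^{\mathcal G}$, then $\sum_{j\in J}v_j^{\mathcal G}$ would differ from $\|G_J^{\mathcal G}\|_F^2$ by at most

$$
\tfrac12\|G^{\mathcal G}_J\|_F^2+C\sigma^2K\phi_K(q+k|\mathcal G|)/m_{\mathcal G}.
$$

Next apply (9) with $A=\Pi_T$ and $t=C(k+1)\log p\lesssim m_\ell$, over all $|T|\le k$. This gives

$$
K|\widehat\sigma_\ell^2-\sigma_\ell^2|\le C(e_\ell+\sigma^2\sqrt K). \tag{12}
$$

Estimating the variances thus adds at most $Cq(e_{\mathcal G}+\sigma^2\sqrt K)/m_{\mathcal G}$. Use $\sqrt K\le K\phi_K$ and $|\mathcal G|/m_{\mathcal G}\le2/n_T$, and maximize over $J$. ∎

In the intermediate regime $\nu\le\bar h<\bar s\nu$, put $b=\bar h/\sqrt k$, so that $b^2\le k\nu^2\le2\bar\rho$. For a source $\ell$ and $|T|\le k$, let $e(T)=\|\Pi_TX^\ell D^\ell\|_F^2/m_\ell$. We can write $\Pi_TX^\ell D^\ell=X^\ell V$, where $V$ agrees with $D^\ell$ outside $T$. Then (8), with $U=\Delta^\ell$, gives

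$$
\|D^\ell_{T^c}\|_F\lesssim\sqrt{e(T)}+b,\qquad\|\Delta^\ell_{T^c}\|_F\lesssim\sqrt{e(T)}+b+\|D\|_F. \tag{13}
$$

The next lemma shows that forward regression removes each contrast down to the detection scale. Its final recursion is the usual one for greedy approximation (Barron et al., 2008).

**Lemma A.4.** *In the intermediate regime, with conditional probability at least $1-Cp^{-3}$, every source satisfies $e_\ell\lesssim F:=\|D\|_F^2+k\nu^2$.*

*Proof.* Drop the index $\ell$ from the data and define

$$
f(T)=\{\|\Pi_TR\|_F^2-\|E\|_F^2+|T|K\sigma_\ell^2\}/m .
$$

Take $t=Ck\log p$. Apply the first line of (9) to $\Pi_T$ and the second to $I-\Pi_T$. Uniformly over sources and $|T|\le k$,

$$
|f(T)-e(T)|\le e(T)/2+Ck\nu^2. \tag{14}
$$

For $j\notin T$, (8) gives $\|\Pi_Tx_j\|_2^2\asymp m$. Put $u_j=\Pi_Tx_j/\|\Pi_Tx_j\|_2$. Adding $j$ lowers $f$ by $(\|u_j^\top R\|_2^2-K\sigma_\ell^2)/m$, and forward regression realizes the largest such decrease, which we call $\gamma(T)$.

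Let $G=X^\top\Pi_TXD^\ell/m$, whose rows in $T$ vanish. For $J\subset T^c$ with $|J|\le k$, the matrix with rows $(u_j^\top)_{j\in J}$ has bounded operator norm. Applying (9) to all these matrices gives

$$
q\,\gamma(T)_+\ge c\|G\|_{(q)}^2-Ck\nu^2,\qquad1\le q\le k .
$$

Also $e(T)=\langle D,G\rangle+\langle\Delta^\ell_{T^c},G\rangle$. The first term is at most $C\|D\|_F\sqrt{e(T)}$. Bounding the second by (11) and (13) yields

$$
e(T)\lesssim\|G\|_{(q)}^2+\bar h^2/q+\|D\|_F^2 .
$$

Finally, $e(T)\le e(\emptyset)\lesssim\bar h^2+\|D\|_F^2$. For some $C_3$ we therefore have

$$
f(T)\le C_3\{q\gamma(T)_++\bar h^2/q+F\},\qquad f(T)\le C_3(\bar h^2+F).
$$

Suppose $f=f(T)\ge4C_3F$, and take $q=\lceil4C_3\bar h^2/f\rceil$. Then $q\le k$. The second inequality gives $q\le8C_3\bar h^2/f$, and the first then gives

$$
\gamma(T)\ge f^2/(16C_3^2\bar h^2).
$$

If $f\ge4C_3F$ along the whole path, then $1/f$ grows by at least $1/(16C_3^2\bar h^2)$ per step. After $k$ steps, $f\le16C_3^2b^2\lesssim F$. So in every case $f\lesssim F$ somewhere on the path. By (14), the same holds for $e$, which is nonincreasing along the path. ∎

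### A.4 Completion of the proof

We show that

$$
\|D\|_F^2\lesssim Q(\widetilde B)+\bar\rho,\qquad Q(\widetilde B)\lesssim\|D\|_F^2+\bar\rho. \tag{15}
$$

Let $g^2$ be (4) with each $Q_q^{\mathcal G}$ replaced by $\|G^{\mathcal G}\|_{(q)}^2$. Put $e^*=e_0$ if $\bar h\ge\bar s\nu$, and $e^*=e_0+\bar e$ otherwise. By (10), Lemma A.3 and $m_{[L]}\ge N/4$,

$$
g^2\lesssim e^*,\qquad|Q(\widetilde B)-g^2|\le g^2/2+C\bar\rho+C\bar se^*/n_T .
$$

Thus (15) follows once we prove

$$
e^*\lesssim g^2+\bar\rho,\qquad e^*\lesssim\|D\|_F^2+\bar\rho. \tag{16}
$$

*Large radius.* Here $e_0=\langle D,G^0\rangle\le\|D\|_Fg$, and (10) gives (16).

*Small radius.* Here $\bar h^2\le\bar\rho$. By (8), $e^*\lesssim\|D\|_F^2+\bar h^2$ and

$$
\|D\|_Fg\ge\langle D,G^{[L]}\rangle\ge c\|D\|_F^2-C\|D\|_F\bar h .
$$

These imply (16).

*Intermediate radius.* Lemma A.4 gives the second inequality of (16). For the first, (11), (13) and Cauchy–Schwarz give

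$$
\bar e=\langle D,G^{[L]}\rangle+\frac1L\sum_\ell\langle\Delta^\ell_{T_\ell^c},G^\ell\rangle\lesssim(\|D\|_F+\sqrt{\bar e}+b)\,g .
$$

Hence $\bar e\lesssim\|D\|_Fg+g^2+b^2$. Choose a source with $e_\ell\le\bar e$. With $S=\mathcal S(D)$, write

$$
D=D_{T_\ell}+D^\ell_{S\setminus T_\ell}-\Delta^\ell_{S\setminus T_\ell}.
$$

Take the inner product with $G^0$ and use (10), (11) and (13):

$$
\|D\|_F^2\lesssim\|D\|_Fg+(\sqrt{\bar e}+b)\|D\|_F+(\sqrt{\bar e}+b+\|D\|_F)g .
$$

So $\|D\|_F^2\lesssim\bar e+g^2+b^2$. Combining the two bounds gives $e^*\lesssim g^2+b^2$, as required.

There are at most $p^2+2$ candidates, so (15) holds for all of them with probability at least $1-C/p$. Its first inequality gives coverage when $C_2$ is large. Its second inequality, Lemma A.2 and the definition of $\widehat B$ give the diameter bound. For $h=\bar h=\infty$, the argument uses only the target fit and the target data. ∎

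## B Proof of the minimax lower bound

We construct a sparse prior under which the data resemble pure noise. Lemma B.1 hides the effect of the signal on the response covariance. Lemma B.2 also hides the dependence between responses and predictors.

**Lemma B.1.** *Let $d\le m$ and $q\tau^2\le1/2$. Let $z_1,\dots,z_q$ be i.i.d., either $\mathcal N(0,I_d)$ or uniform on the sphere of radius $\sqrt d$, and put $H=\tau^2\sum_b(z_bz_b^\top-I_d)$. Given $H$, draw $m$ independent $\mathcal N(0,I_d+H)$ vectors. Their joint law is within total variation distance $C(q\tau^4dm)^{1/4}$ of $\mathcal N(0,I_d)^{\otimes m}$.*

*Proof.* We may assume $\varepsilon:=q\tau^4dm\le1/16$. Put $\beta=\sqrt\varepsilon\,d/m\le1/4$ and $\mathcal A=\{\|H\|_F^2\le\beta\}$. Since $\mathbb E\|H\|_F^2\le2q\tau^4d^2$, we have $\mathbb P(\mathcal A^c)\le2\sqrt\varepsilon$.

Let $f$ be the density, relative to the standard Gaussian law, of the mixture restricted to $\mathcal A$. With an independent copy $(H',\mathcal A')$, Gaussian integration gives

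$$
\mathbb E_0f^2=\mathbb E\,\mathbf 1_{\mathcal A\cap\mathcal A'}\det(I-HH')^{-m/2}.
$$

For $\|A\|_{\rm op}\le1/2$, the power series gives $-\log\det(I-A)\le\operatorname{tr}A+\|A\|_F^2$. By Cauchy–Schwarz,

$$
(\mathbb E_0f^2)^2\le\mathbb E\big[\mathbf 1_{\mathcal A}\,e^{m\operatorname{tr}(HH')}\big]\ \mathbb E\big[\mathbf 1_{\mathcal A\cap\mathcal A'}\,e^{m\|HH'\|_F^2}\big]. \tag{17}
$$

*First factor.* For Gaussian $z$ and $t\|H\|_{\rm op}\le1/4$,

$$
\mathbb E\exp\{t(z^\top Hz-\operatorname{tr}H)\}\le\exp(2t^2\|H\|_F^2).
$$

In the spherical case $\operatorname{tr}H=0$, and the same bound follows from Jensen's inequality over the length of a Gaussian vector. Take $t=m\tau^2$, so that $qt^2\beta=\varepsilon^{3/2}\le1/64$. The first factor is then at most $e^{2\varepsilon}$.

*Second factor.* The law of $H'$ and the event $\mathcal A'$ are invariant under orthogonal conjugation. We may therefore replace $\|HH'\|_F$ by $\|HOH'\|_F$, with $O$ Haar orthogonal.

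We use the standard comparison of $O$ with a $d\times d$ standard Gaussian matrix $\Xi$. If $O$ is the polar factor of $\Xi$, then $\mathbb E(\Xi\mid O)=\kappa O$, where $\kappa$ is the expected average singular value. Hölder's inequality, with $\mathbb E\|\Xi\|_F^2=d^2$ and $\mathbb E\|\Xi^\top\Xi\|_F^2\le3d^3$, gives $\kappa^2\ge d/3$.

Let $\mu_i$ and $\mu_j'$ be the eigenvalues of $H$ and $H'$. On $\mathcal A\cap\mathcal A'$, Jensen's inequality gives

$$
\mathbb E_Oe^{m\|HOH'\|_F^2}\le\mathbb E_\Xi e^{3m\|H\Xi H'\|_F^2/d}=\prod_{i,j}\Big(1-\frac{6m\mu_i^2\mu_j'^2}d\Big)^{-1/2}\le e^{6m\beta^2/d}\le e^{6\varepsilon}.
$$

By (17), $\mathbb E_0(f-1)^2\le e^{4\varepsilon}-1+4\sqrt\varepsilon$. The total variation distance is at most $\mathbb E_0|f-1|+\mathbb P(\mathcal A^c)$, which proves the lemma. ∎

**The prior.** Take $q$ disjoint blocks of $w=\lfloor p/q\rfloor$ predictors. Independently for each block $b$, choose a uniform index $J_b$ in it and an independent vector $z_b\in\mathbb R^K$. Set row $J_b$ of $B$ to $\sigma\tau z_b^\top$, and set all other rows to zero. Observe $n$ rows of $Y=XB+E$, with standard Gaussian design and noise variance $\sigma^2(1-q\tau^2)$. We use two versions, with a small constant $c_*\le1/2$:

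- **(G)** $z_b\sim\mathcal N(0,I_K)$ and $n\tau^2\le c_*(1\wedge\sqrt{\log p/K})$.
- **(S)** $K\le\log p$, $z_b$ is uniform on the sphere of radius $\sqrt K$, and $n\tau^2\le c_*\log p/K$.

**Lemma B.2.** *Given $\delta\in(0,1/2)$ and $\eta>0$, there are $c_*$ and $p_0$ with the following property. Suppose $p\ge p_0$, $q\le p^{1/2-\delta}$ and $n\ge16q\psi_K\log p$. Under (G) or (S), the law of $(X,Y)$ is within total variation distance $\eta$ of the model with $B=0$ and noise variance $\sigma^2$.*

*Proof.* Take $\sigma=1$. Both versions satisfy $q\tau^2\le1/2$ and

$$
K(n\tau^2)^2\le c_*^2\psi_K\log p,\qquad\text{so}\qquad q\tau^4nK\le c_*^2. \tag{18}
$$

*Step 1: $Y$ is nearly white.* If $K\le n$, condition on the $z_b$ and apply Lemma B.1 to the rows of $Y$. If $K>n$, we are in version (G). Condition instead on the columns $x_{J_b}$ and apply the lemma to the columns of $Y$. Either way, $Y$ is within $C\sqrt{c_*}$ of a standard Gaussian matrix.

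*Step 2: $Y$ is nearly independent of $X$.* Condition every column of $X$ to have squared norm at most $2n$. The columns remain independent. The joint law and each marginal change by at most $pe^{-n/8}\le1/p$.

Let $X^{(b)}$ be block $b$ of the design, and put $Y_b=\tau x_{J_b}z_b^\top+E$. Apply the chain rule for mutual information, and in the $b$th term reveal all variables of the other blocks. Since the blocks are independent,

$$
I(X;Y)\le\sum_bI(X^{(b)};Y_b).
$$

Let $\Lambda_x$ be the density of $\tau xz^\top+E$ relative to the law of $E$, and let $\bar\Lambda=\mathbb E_x\Lambda_x$. Given $X^{(b)}$, the density of $Y_b$ is the average of $\Lambda_{x_j}$ over the block. Jensen's inequality over the unselected columns, as in channel resolvability (Hayashi, 2006), gives

$$
I(X^{(b)};Y_b)\le\mathbb E\log\Big\{1+\frac{\Lambda_{x_{J_b}}(Y_b)}{w\,\bar\Lambda(Y_b)}\Big\}.
$$

Put $r=\lceil1/\delta\rceil$ and $\zeta=r/(r+1)$. Use $\log(1+t)\le2t^\zeta$, Hölder's inequality and $\mathbb E\bar\Lambda(Y_b)^{-1}\le1$. This yields

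$$
I(X^{(b)};Y_b)\le2w^{-\zeta}\big\{\mathbb E\Lambda_{x_{J_b}}(Y_b)^r\big\}^{1/(r+1)}.
$$

Given $x_{J_b}=x$, let $\theta=\tau^2\|x\|_2^2/(1-q\tau^2)\le4n\tau^2$ and $r'=r(r+1)/2$. With independent copies $z^{(0)},\dots,z^{(r)}$, the conditional $r$th moment is

$$
\mathbb E\exp\Big(\theta\sum_{i<j}\langle z^{(i)},z^{(j)}\rangle\Big)\le\mathbb E\exp\big(r'\theta\langle z^{(0)},z^{(1)}\rangle\big).
$$

The right side equals $(1-r'^2\theta^2)^{-K/2}$ under (G), and is at most $e^{r'\theta K}$ under (S). Both are at most $p^{\delta/2}$ for small $c_*$.

Finally, $w\ge p^{1/2+\delta}/2$ and $\zeta\ge1-\delta$ give $w^{-\zeta}\le2p^{-1/2}$. Hence $I(X;Y)\le4p^{-\delta/2}$. Pinsker's inequality and Step 1 finish the proof. ∎

**Proof of Theorem 2.** Take $\eta=1/12$. Use version (S) if $K\le\log p$ and version (G) otherwise. With $a^2=\sigma^2K\tau^2$, every value

$$
a^2\le c_*\sigma^2K\phi_K/(2n)
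$$

is allowed. For large $p$, Chebyshev's inequality shows that, with prior probability at least $1-\eta$,

$$
\|B\|_F^2\ge qa^2/2,\qquad\|B\|_{2,1}\le2qa. \tag{19}
$$

We use two constructions.

- *Pooled.* All domains have coefficient $B$ and the reduced noise variance. Take $n=N$, $q=\bar s$ and the largest allowed $a$.
- *Shifted* (for $\bar h>0$). The sources have coefficient zero and variance $\sigma^2$, and the target follows the prior. Take $n=n_T$, $q=(1\vee\lfloor\bar h/\nu\rfloor)\wedge\bar s$ and $a=\sqrt{c_*/2}\,(\nu\wedge\bar h)$. Then $2qa\le\bar h$.

On (19), both give parameters in $\Theta(\bar s,\bar h)$. The value of $qa^2$ has order $\sigma^2\bar sK\phi_K/N$ in the first and $\bar h^2\wedge\bar h\nu\wedge\bar s\nu^2$ in the second. Choose the larger, so that $qa^2\gtrsim K\mathcal R_\phi(\bar s,\bar h)$.

Under the mixture, honesty implies that $\mathcal C$ contains a point of squared norm at least $qa^2/2$ with probability at least $3/4-\eta$. By Lemma B.2, this event has probability at least $3/4-2\eta$ when all coefficients are zero and all variances are $\sigma^2$. Under that law, $0\in\mathcal C$ with probability at least $3/4$. So $|\mathcal C|^2\gtrsim\mathcal R_\phi(\bar s,\bar h)$ with probability at least $1/3$ at the zero parameter, which lies in $\Theta(s,h)$.

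For the other term we use Theorem 3 of Lim and Kolar. It assumes $p\ge8$, $s\le p/8$, standard Gaussian designs and variances $\sigma^2$. It states that every estimator has normalized squared error at least $c\,\mathcal R(s,h;1+K^{-1}\log(ep/s))$ with constant probability at some point of $\Theta(s,h)$. The Fano step in their Appendix D gives the probability $5/8$.

Apply this to a measurably chosen point of $\mathcal C$, or to zero if $\mathcal C$ is empty. Since $\log(ep/s)\ge\frac12\log p$, honesty gives $|\mathcal C|^2\gtrsim\mathcal R_\psi(s,h)$ with probability at least $3/8$. The larger of the two rates is at least half their sum, which proves the bound.

For known variances, halve $a$ and multiply the responses drawn from the prior model by $(1-q\tau^2)^{-1/2}$. The alternatives then have variance exactly $\sigma^2$ and still satisfy the radius constraint. The approximating white-noise law moves by at most $Cq\tau^2\sqrt{nK}$ in total variation. By (18) and $n\ge q^2\psi_K\log p$, this is at most $Cc_*$. The same argument applies after using Lemma B.2 with $\eta/2$ and decreasing $c_*$. ∎

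## C Proofs of the projection results

### C.1 Proof of Corollary 1

Taking $W=B^0$ in (6) shows that $B^0\in\mathcal C$. Taking $W\in\mathcal C$ shows that $|\mathcal C|^2\le4C\sigma^2s\psi_K/n_T$. An adapting set is therefore honest over $\Theta(\bar s,\infty)$. Since $3/4+1/3>1$, Theorem 2 forces $\bar s\phi_K\lesssim s_0\psi_K$.

Conversely, suppose $\bar s\phi_K\lesssim s_0\psi_K$. By Theorem 1, with probability at least $1-C/p$, the target-only ball contains $B^0$ and has the required diameter. Projection onto a convex set containing $B^0$ does not increase the distance to $B^0$, so (6) holds. ∎

### C.2 Proof of Theorem 3(a)

Take $\sigma=1$, $\eta=1/12$, $n=n_T$ and $q=\bar s$. Use version (G) with $n\tau^2=\epsilon/\sqrt K$ for a small $\epsilon\le c_*$. Write $\mathsf D=(X,Y)$, $J=(J_b)$, $Z=(z_b)$ and

$$
\xi^2=qK\tau^2=\epsilon\bar s\sqrt K/n_T .
$$

We construct a matrix $W$ that is close to $B$ but independent of $\mathsf D$. Two transport inequalities are needed.

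- If $\pi$ is a product law on $q$ coordinates, any law $\mu$ can be coupled with $\pi$ so that the expected Hamming distance is at most $\{q\,\mathrm{KL}(\mu\|\pi)/2\}^{1/2}$ (Marton, 1986).
- If $\pi$ is standard Gaussian, there is a coupling with expected squared Euclidean distance at most $2\,\mathrm{KL}(\mu\|\pi)$ (Talagrand, 1996).

Let $\theta=\tau^2\|x_1\|_2^2/(1-q\tau^2)$. Revealing the other blocks as in Lemma B.2, and comparing with pure noise, gives

$$
I(J;\mathsf D)\le q\,\mathbb E\,\mathrm{KL}\{\mathcal N(0,(1+\theta)I_K)\,\|\,\mathcal N(0,I_K)\}\le qK\,\mathbb E\theta^2/4\le3q\epsilon^2 .
$$

Comparison with pure noise also gives

$$
I(Z;\mathsf D\mid J)\le\frac{\mathbb E\|XB\|_F^2}{2(1-q\tau^2)}\le qK\epsilon .
$$

Apply Talagrand's inequality to the law of $Z$ given $(J,\mathsf D)$. This produces a standard Gaussian $Z'$, independent of $(J,\mathsf D)$, with $\mathbb E\|Z-Z'\|_F^2\le2qK\epsilon$.

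Apply Marton's inequality to the law of $J$ given $\mathsf D$, generating $J'$ from $(J,\mathsf D)$ and fresh randomness. Then $J'$ is independent of $\mathsf D$, and $\mathbb E\#\{b:J_b\ne J'_b\}\le2q\epsilon$. Moreover, $Z'$ is independent of $(J,J',\mathsf D)$.

Let $W$ be built from $(J',Z')$ as $B$ is from $(J,Z)$. It is independent of $\mathsf D$, and

$$
\mathbb E\|W-B\|_F^2\le2\tau^2\mathbb E\|Z-Z'\|_F^2+4\tau^2K\,\mathbb E\#\{b:J_b\ne J_b'\}\le12\epsilon\xi^2 .
$$

Since $\|B\|_F^2/\tau^2\sim\chi^2_{qK}$, a universal $c_1>0$ satisfies $\mathbb P(\|B\|_F\ge4c_1\xi)\ge1-\eta$. Choose $\epsilon$ so small that $\mathbb P(\|W-B\|_F\le c_1\xi)\ge1-\eta$.

Suppose the first alternative of the theorem fails at threshold $c_1^2\xi^2/K$ for every matrix with at most $\bar s$ nonzero rows. Then $\operatorname{dist}(B,\mathcal C)<c_1\xi$ with probability at least $2/3$. Hence, with probability at least $2/3-2\eta$,

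$$
\|\operatorname{proj}_{\mathcal C}W\|_F\ge\|W\|_F-\operatorname{dist}(W,\mathcal C)\ge\|B\|_F-2\|W-B\|_F-\operatorname{dist}(B,\mathcal C)\ge c_1\xi .
$$

The event $\|\operatorname{proj}_{\mathcal C}W\|_F\ge c_1\xi$ depends only on the independent pair $(W,\mathsf D)$. By Lemma B.2, it has probability at least $2/3-3\eta>1/3$ when $\mathsf D$ is drawn with $B^0=0$ and unit variance. Some fixed value of $W$ therefore satisfies the second alternative. ∎

### C.3 Proof of Theorem 3(b)

Run the target-only version, condition on the first half, and put $D=B^0-\widehat B$. Let $\mathcal E$ be the good event of Appendix A. On it, $\|D\|_F\le\widehat r$ and $\widehat r^{\,2}\lesssim\|D\|_F^2+\bar s\nu^2$. Drop the target index and define

$$
\widehat d_j=\sqrt{(v_j)_+},\qquad\epsilon_j=\widehat d_j-\|D_j\|_2 .
$$

We first bound $\epsilon_j$. Put $\xi_j=x_j^\top E/m$, and let $a_j$ be its component along $G_j$, with $a_j=0$ if $G_j=0$. Then

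$$
v_j=(\|G_j\|_2+a_j)^2-a_j^2+\zeta_j,\qquad\zeta_j=\|\xi_j\|_2^2-K\widehat\sigma^2\|x_j\|_2^2/m^2 .
$$

It follows that $|\epsilon_j|\le\|G_j-D_j\|_2+2|a_j|+|\zeta_j|^{1/2}$.

Isotropy gives $\mathbb EG_j=D_j$, and sub-Gaussian fourth moments give $\mathbb E\|G_j-D_j\|_2^2\lesssim\|D\|_F^2/m$. Also $\mathbb Ea_j^2\lesssim\sigma^2/m$. Bounding $\zeta_j$ by (12) and the variance of a $\chi_K^2$ variable, we obtain

$$
\mathbb E(\epsilon_j^2\mathbf 1_{\mathcal E})\le C(\sigma^2\sqrt K+\|D\|_F^2)/n_T\qquad\text{for every }j. \tag{20}
$$

With large constants depending on $\alpha$, set

$$
t_1^2=\frac{C_\alpha'\bar s(\sigma^2\sqrt K+\widehat r^{\,2})}{n_T},\qquad t^2=\frac{C_\alpha''\sigma^2(sK\psi_K+\bar s\sqrt K)}{n_T},
$$

$$
\mathcal D=\Big\{A:|\mathcal S(A)|\le2\bar s,\ \sum_{j\in\mathcal S(A)}(\widehat d_j-\|A_j\|_2)^2\le t_1^2\Big\}.
$$

Let $\mathcal C$ be the closed convex hull of $\widehat B+\mathcal D$ and the ball of radius $t$ around $\widehat B$. By (20) and Markov's inequality, $D\in\mathcal D$ with the required probability. This proves coverage.

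Now suppose $|\mathcal S(B^0)|\le s$. On $\mathcal E$ we have $\|D\|_F^2\lesssim\sigma^2sK\psi_K/n_T$. Assumption 3 gives $\bar s\nu^2\lesssim\sigma^2\sqrt K$. Thus $t_1+\|D\|_F\le t/2$ when $C_\alpha''$ is large.

If $\|W-\widehat B\|_F\le t$, the projection leaves $W$ unchanged. Otherwise put $U=(W-\widehat B)/\|W-\widehat B\|_F$, which is fixed given the first half. Every $A\in\mathcal D$ satisfies

$$
\langle A,U\rangle\le\sum_{j\in\mathcal S(A)}\|A_j\|_2\|U_j\|_2\le t_1+\|D\|_F+\Big(2\bar s\sum_{j=1}^p\epsilon_j^2\|U_j\|_2^2\Big)^{1/2}.
$$

Since $\sum_j\|U_j\|_2^2=1$, (20) and Markov's inequality bound the last term by $t/2$ with the required probability. Then $\mathcal C$ lies in the half-space $\{B:\langle B-\widehat B,U\rangle\le t\}$. It also contains $\widehat B+tU$, the point of that half-space nearest to $W$, so this point is the projection. In both cases the Frobenius error is at most $t+\|D\|_F$. ∎

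### C.4 Proof of Remark 2

Let $a$ and $b$ be the second-half prediction errors $\|X^0(\,\cdot-B^0)\|_F/\sqrt{m_0}$ of $W$ and of the target fit. By Bernstein's inequality, they are comparable to the Frobenius errors with probability at least $1-C/p$.

Put $t^2=8\sigma^2\log p/m_0$. The difference of the residual sums of squares, divided by $m_0$, equals $a^2-b^2$ plus a conditionally Gaussian term. With probability at least $1-2/p$, that term is at most $(a+b)t\le(a^2+b^2)/2+t^2$ in absolute value.

Switching to the target fit therefore implies $b^2\le3a^2$, and keeping $W$ implies $a^2\le3b^2+4t^2$. Lemma A.1 gives $b^2+t^2\lesssim\sigma^2sK\psi_K/n_T$, which proves the claim. ∎
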